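# Which Latent Variables Does a Time-Delayed Causal Model Learn from a Diffusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of latent causal dynamics, such as LiLY, assume that the latent components are independent given the previous frame. Interacting systems that run in continuous time generally violate this assumption. We determine what such a model learns from a nonlinearly mixed diffusion with additive Gaussian noise as the frame interval $\tau$ tends to zero. The true latent variables generally incur a loss of order $\tau^2$, but an encoder can cancel this term by stepping half a frame back along the drift. We compute the limit of the remaining loss at order $\tau^3$. It breaks the rotational ambiguity of Gaussian noise: for additive drifts outside an explicit exceptional class, one environment recovers the latent variables, with no sparsity penalty. Adding environments can destroy this recovery. If they differ in a single causal edge $z_1\to z_2$, the shared encoder converges to functions of $z_1+z_2$ and $z_1-z_2$, however weak the change. An environment-dependent correction of vanishing size removes the bias.

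## 1 Introduction

Temporal causal representation learning describes a video by latent variables that affect one another only from one frame to the next. Yao, Chen and Zhang (2022) prove that such variables are identifiable under suitable variability conditions, and estimate them with a framework called LiLY. They identify two obstacles. Additive Gaussian noise leaves a rotation undetermined, and limited time resolution creates instantaneous dependence. They also show that changes of the causal influences across environments can help.

A physical system driven by thermal noise presents both obstacles at once. Its variables interact between frames, so the model is slightly wrong. The estimator still returns latent variables, and we ask which ones. Identifiability theory does not answer this, because it compares exact solutions. Nor does the Euler discretization, which is fitted exactly by every rotation of the latent space. The answer is decided by the terms that the discretization drops.

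**Table 1.** Axes selected under additive Gaussian noise. † marks results of this paper, with hypotheses in Sections 4 and 5.

| Data | Minimal loss | Selected axes |
|---|---|---|
| Euler discretization (Yao et al., Proposition 1) | $0$ | all rotations tie |
| Diffusion, one environment, additive drift † | $o(\tau^3)$ | true axes |
| Diffusion, self-dynamics change † | $O(\tau^3)$ | true axes |
| Diffusion, edge $z_1\to z_2$ changes † | $O(\tau^3)$ | include $z_1\pm z_2$ |
| Diffusion, additive drifts, corrected encoder † | $o(\tau^3)$ | true axes |

Our contributions, summarized in Table 1, are the following.

1. For fixed dynamics in any dimension, we find the limit of the rescaled objective over a nonparametric class of encoders. We determine exactly which additive drifts have the true axes as its only minimizers.
2. For changing dynamics, we show that a larger term takes over. It jointly diagonalizes the symmetrized Jacobians of the drift differences, and so mixes the two ends of a changing edge.
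3. We show how to remove that term.

## 2 Related Work

### 2.1 Identifiability of Latent Processes

Nonlinear ICA obtains identifiability from exact independence across time series or given an auxiliary variable (Hyvärinen et al., 2019; Hälvä et al., 2021). Instantaneous effects have been handled by modeling them explicitly (Lippe et al., 2023; Yamada et al., 2026). Gong et al. (2015) treat subsampled linear systems with non-Gaussian noise.

The closest results concern latent diffusions. Singer and Coifman (2008) recover independent diffusions. Hasan et al. (2022) allow interactions and identify the state up to an isometry. Wang et al. (2026) identify its coordinates from changes of the diffusion coefficient under a shared drift, and estimate them with an Euler working model. Here the noise never changes, and we analyze the objective on the exact transitions. Buchholz and Schölkopf (2024) bound the damage caused by a different misspecification, namely nearly isometric mixing. In our setting the misspecification itself selects the representation. To our knowledge, this selection has not been studied.

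### 2.2 Small-Time Expansions

The half step comes from splitting methods and processed integrators (Strang, 1968; Butcher, 1969; Vilmart, 2015). Expansions of diffusion densities are classical (see Aït-Sahalia, 2008), as is the approximation of mutual information by cross-cumulants (Comon, 1994). The plan of our proof, which combines a rigidity estimate with matching lower and upper bounds, follows variational elasticity (Friesecke et al., 2002).

## 3 Problem Formulation

### 3.1 Latent Dynamics in Continuous Time

In environment $u\in\{1,\dots,K\}$, the state $z_t\in\mathbb R^n$, $n\ge2$, and the observation $x_t$ obey

$$dz_t=b^u(z_t)\,dt+dW_t,\qquad x_t=g(z_t),\tag{1}$$

where $W$ is a standard Brownian motion and $g$ is invertible. Unequal noise scales reduce to (1) by rescaling coordinates. Each drift is *tame*, meaning smooth with bounded derivatives of every order at least one.

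We observe $(u,x_0,x_\tau)$. Let $\mu^u$ be the density of $z_0$ in environment $u$, multiplied by that environment's share of the data, and let $\mu=\sum_u\mu^u$. Each $\mu^u$ is fixed, continuous and positive, and decays faster than every power of $|z|$. Stationarity is allowed but not needed.

### 3.2 The Population Objective

An encoder $\hat g$ produces $\hat z=h(z)$, where $h=\hat g\circ g$. LiLY gives each component of $\hat z_\tau$ its own prior, conditional on $\hat z_0$ and $u$. We take these priors to be unrestricted, so every component may change across environments. We also assume exact inversion and no variational gap. After the priors are optimized, the expected Kullback–Leibler divergence from the true transition to the fitted one is

$$\mathcal L_\tau(h)=\sum_u\int \mathrm{TC}\big(h(z_\tau)\mid z_0=z,u\big)\,\mu^u(z)\,dz.\tag{2}$$

The total correlation $\mathrm{TC}$ is the divergence from a law to the product of its marginals.

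Fix any $\Lambda>1$ and put $r=5n+12$. We minimize (2) over the class $\mathcal H_\Lambda$ of $C^r$ diffeomorphisms of $\mathbb R^n$ for which $(Dh)^{-1},Dh,\dots,D^rh$ have operator norm at most $\Lambda$ everywhere. The limits below do not depend on $\Lambda$. All sequences are indexed by $\tau\to0$ and lie in $\mathcal H_\Lambda$.

**Definition 1 (Selected Axes).** A sequence $h_\tau$ is *optimal* if $\mathcal L_\tau(h_\tau)\le\inf\mathcal L_\tau+o(\tau^3)$. It *aligns with* $U\in O(n)$ if, for every $i$, the vector $\nabla h_{\tau,i}/|\nabla h_{\tau,i}|$ tends locally uniformly to the row $U_i$. A matrix $U$ is *selected* if some optimal sequence aligns with it. The latent variables are *recovered* if every optimal sequence has a subsequence aligned with a signed permutation.

By Arzelà–Ascoli, $h_\tau-h_\tau(0)$ is precompact in $C^1_{\rm loc}$. Under alignment its limit points have the form $(\phi_i(U_i\cdot z))_i$ with invertible $\phi_i$. Recovery is therefore the usual notion, up to permutation and componentwise transformation.

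## 4 Theory

For a vector field $b$, define the symmetric tensors

$$\Sigma(b)_{ij}=\tfrac12(\partial_jb_i+\partial_ib_j),\qquad S(b)_{ijk}=\partial_j\partial_kb_i+\partial_k\partial_ib_j+\partial_i\partial_jb_k .$$

They govern the correlation and the skewness created between two frames. An entry of a tensor is *mixed* if its indices are not all equal, and $|A|_\circ^2$ denotes the sum of squares of the mixed entries. All proofs are in the Supplement.

### 4.1 Selection under Fixed Causal Dynamics

Let $K=1$. The true variables have loss

$$\mathcal L_\tau(\mathrm{id})=\frac{\tau^2}{4}\int|\Sigma(b)|_\circ^2\,\mu+o(\tau^2).\tag{3}$$

One might expect the selected rotation to minimize this coefficient. However, the encoder $U(z-\frac\tau2b(z))$ cancels it for every $U$. An encoder can cancel part of the next term too, by bending its axes in each coordinate plane through an angle of order $\tau$. What remains is

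$$J=\frac1{72}\sum_{i<j<k}\|S_{ijk}\|^2+\frac1{144}\sum_{i<j}\inf_\omega\Big(\|S_{iij}-\partial_i\omega\|^2+\|S_{ijj}+\partial_j\omega\|^2\Big).\tag{4}$$

Here $S=S(b)$, the norms are in $L^2(\mu)$, and $\omega\in C_c^\infty(\mathbb R^2)$ is a function of $(z_i,z_j)$. Let $\mathcal J(U)$ be (4) computed in the coordinates $y=Uz$, that is, for the drift $Ub(U^\top y)$ and the density $\mu(U^\top y)$.

**Theorem 1 (Selection under Fixed Dynamics).** *Let $K=1$.*

*(a) Every sequence with $\mathcal L_\tau(h_\tau)=O(\tau^3)$ has an aligned subsequence. If $h_\tau$ aligns with $U$, then $\liminf\tau^{-3}\mathcal L_\tau(h_\tau)\ge\mathcal J(U)$.*

*(b) We have $\inf\mathcal L_\tau=\tau^3\big(\min_{O(n)}\mathcal J+o(1)\big)$, and every selected matrix minimizes $\mathcal J$.*

**Proposition 1 (Zeros of the Limit).** *$J=0$ if and only if*

$$\partial_j\partial_kb_i=0\quad(i,j,k\text{ distinct}),\qquad \partial_i\partial_j\Sigma(b)_{ij}=0\quad(i\ne j).\tag{5}$$

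Every *additive* drift, $b_i(z)=\sum_j\psi_{ij}(z_j)$, satisfies (5), whatever its causal graph. Call a pair $j\neq l$ *exceptional* if both of the following hold:

- $\psi_{ij}$ and $\psi_{il}$ are affine for every $i\notin\{j,l\}$;
- for some $\lambda\in\mathbb R$, both $\psi_{jj}-\lambda\psi_{lj}$ and $\psi_{ll}+\lambda\psi_{jl}$ are affine.

**Corollary 1 (Recovery under Gaussian Noise).** *For an additive drift, the minimizers of $\mathcal J$ are exactly the signed permutations if and only if no pair is exceptional. In that case the latent variables are recovered.*

This covers linearly coupled systems with at most one affine self-term. It also covers recurrent networks $b(z)=-z+M\tanh z$ in which no two columns of $M$ are orthogonal.

A rotation of (1) is again of the form (1), so the data alone do not single out any axes. Corollary 1 describes an implicit bias: the objective finds additive structure although the fitted priors are not required to have it.

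### 4.2 Bias from Changing Causal Influences

A shared encoder can step back along only one drift. The correlation that it cannot cancel is measured by

$$\mathcal V(U)=\frac14\sum_{u<u'}\int\frac{\mu^u\mu^{u'}}{\mu}\,\big|U\,\Sigma(b^u-b^{u'})\,U^\top\big|_\circ^2\,dz.\tag{6}$$

**Theorem 2 (Selection under Changing Dynamics).** *Let $K\ge2$.*

*(a) We have $\inf\mathcal L_\tau=O(\tau^2)$, and every sequence with loss $O(\tau^2)$ has an aligned subsequence. If $h_\tau$ aligns with $U$, then $\liminf\tau^{-2}\mathcal L_\tau(h_\tau)\ge\mathcal V(U)$.*

*(b) Suppose that $n\le3$, or that the $\mu^u$ are proportional, or that $\min\mathcal V=0$. Then $\inf\mathcal L_\tau=\tau^2(\min\mathcal V+o(1))$, and every selected matrix minimizes $\mathcal V$. In the last case $\inf\mathcal L_\tau=O(\tau^3)$.*

Write $\mathbf e_i$ for the standard basis vectors.

**Corollary 2 (Helpful and Harmful Changes).** *Let the dimension and the tame drift $b^1$ be arbitrary.*

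*(a) Suppose $b_i^u-b_i^1=\psi_i^u(z_i)$, and that for all but at most one $i$ some $\psi_i^u$ is not affine. Then the latent variables are recovered.*

*(b) Suppose $b^u-b^1=\psi^u(z_1)\mathbf e_2+d^u$, where the vectors $d^u$ are constant and some $\psi^u$ is not. Then every selected matrix has, up to sign, the rows $(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $(\mathbf e_1-\mathbf e_2)/\sqrt2$.*

*(c) Suppose $K=2$ and $b^2-b^1=Bz$. Then the rows of every selected matrix are eigenvectors of $B+B^\top$.*

**Example (Switching On an Edge).** Take

$$b^u(z)=\big(-2z_1+\sin z_1,\ -2z_2+\sin z_2+\theta_uz_1\big),\qquad\theta_1=0,\quad\theta_2=1 .$$

Trained on either environment alone, the model recovers $(z_1,z_2)$ by Corollary 1. Trained on both, it returns functions of $z_1+z_2$ and $z_1-z_2$. The true axes then cost order $\tau^2$, while the mixed axes cost $O(\tau^3)$. Raising the frame rate makes the model more accurate but does not remove the bias.

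## 5 Correcting the Encoder

In LiLY, the change factor for the dynamics enters only the prior. The bias disappears if it may also perturb the encoder slightly. Give environment $u$ its own encoder $h^u\in\mathcal H_\Lambda$, subject to

$$\sup_z|Dh^u(z)-Dh^1(z)|\le\sqrt\tau,\tag{7}$$

and use $h^u$ in the $u$-th term of (2). Let $\mathcal J^u$ be the functional of Theorem 1 for $(b^u,\mu^u)$.

**Corollary 3 (Recovery after Correction).** *Under (7), the minimal loss is $\tau^3(\min\sum_u\mathcal J^u+o(1))$. Every optimal sequence has a subsequence along which all $h^u_\tau$ align with one minimizer of $\sum_u\mathcal J^u$. If all drifts are additive and one of them has no exceptional pair, the latent variables are recovered.*

## 6 Conclusion

On a sampled diffusion, the dependence that a time-delayed model ignores decides which variables it learns. That dependence favors the true variables of an additive system, and it favors mixtures when a shared encoder faces a changing edge.

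The results concern global minimizers of the population objective over encoders with bounded derivatives. They do not cover finite samples, the variational gap, state-dependent noise, or priors that force some mechanisms to be shared across environments. Outside the three cases of Theorem 2(b), $\mathcal V$ is proved only to be a lower bound.

---

# Supplement

## S1 Selection Theory

Throughout, $\tau$ is small, $\varepsilon=\sqrt\tau$, $\ell=\log(1/\tau)$ and $\langle z\rangle=1+|z|$. Let $\gamma$ be the standard Gaussian law, with Hermite tensors

$$(H_2)_{ij}=v_iv_j-\delta_{ij},\qquad (H_3)_{ijk}=v_iv_jv_k-\delta_{ij}v_k-\delta_{jk}v_i-\delta_{ki}v_j .$$

For symmetric $A$, the full contraction satisfies $\|A\cdot H_d\|^2_{L^2(\gamma)}=d!\,|A|^2$, and different degrees are orthogonal. We write $\kappa_2,\kappa_3$ for cumulant tensors. The symbol $O_*(x)$ denotes a term whose $L^q$ norm is at most $C_qx$ for each finite $q$ and all $\tau\le\tau_q$. For functions of $v$, the norm is taken under $\gamma$.

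Brownian motion and $\mathcal H_\Lambda$ are invariant under orthogonal changes of latent coordinates. When studying a given $U$, we may therefore assume $U=I$.

### S1.1 Expansion of One Transition

Fix tame fields $b,\xi$ and a starting point $z$. Let $\Phi_s$ solve $\dot\Phi=b(\Phi)$ with $\Phi_0=z$. Set

$$V=\frac{z_\tau-\Phi_\tau}{\varepsilon},\qquad \alpha(v)=\varepsilon\big[\xi(\Phi_\tau+\varepsilon v)-\xi(\Phi_\tau)\big],\qquad\Theta=\mathrm{id}+\alpha,\qquad G=\Theta(V).$$

Then $(\mathrm{id}+\tau\xi)(z_\tau)=(\mathrm{id}+\tau\xi)(\Phi_\tau)+\varepsilon G$. We have $|\alpha|\le C\tau|v|$ and $|D\alpha|\le C\tau$, so $\Theta$ is a diffeomorphism. Put

$$P=\Sigma(b+2\xi)(z),\qquad Q=S(b/3+\xi)(z).$$

**Lemma S1.** *Let $\rho$ and $\sigma$ be the densities, relative to $\gamma$, of $V$ and of $(\Theta^{-1})_*\gamma$. Uniformly in $z$, each of $\rho,\sigma,1/\sigma$ is $1+O_*(\tau)$. Moreover, for a uniformly bounded vector $w$,*

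$$\rho-\sigma=\tfrac\tau2P\cdot H_2+\tau^{3/2}\big(\tfrac16Q\cdot H_3+w\cdot v\big)+O_*(\tau^2\langle z\rangle).\tag{S1}$$

*Proof.* The process $V_s=(z_{s\tau}-\Phi_{s\tau})/\varepsilon$, $0\le s\le1$, has unit noise and drift

$$\beta(s,v)=\varepsilon\big[b(\Phi_{s\tau}+\varepsilon v)-b(\Phi_{s\tau})\big].$$

We have $|\beta|\le C\tau|v|$. Since $|\Phi_{s\tau}-z|\le C\tau\langle z\rangle$, also

$$\beta=\tau Db(z)v+\tfrac12\tau^{3/2}D^2b(z)[v,v]+O(\tau^2\langle z\rangle\langle v\rangle^3).$$

For a Brownian motion $B$ and fixed $C$, the quantity $\mathbb E\exp(C\tau^2\sup_{s\le1}|B_s|^2)$ stays bounded as $\tau\to0$. Girsanov's theorem therefore gives

$$\rho(B_1)=\mathbb E[e^N\mid B_1],\qquad N=\int_0^1\beta(s,B_s)\cdot dB_s-\frac12\int_0^1|\beta(s,B_s)|^2ds .$$

The same bound, with Cauchy–Schwarz and the exponential supermartingale, bounds $\mathbb Ee^{\pm qN}$ for every fixed $q$. The Burkholder–Davis–Gundy inequality gives $N=O_*(\tau)$. Hence $e^N=1+N+O_*(\tau^2)$.

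Testing against $e^{\theta\cdot B_1-|\theta|^2/2}$ shows that

$$\mathbb E\Big[\int_0^1\!B^jdB^i\,\Big|\,B_1=v\Big]=\tfrac12(H_2)_{ij},\qquad \mathbb E\Big[\int_0^1\!B^jB^kdB^i\,\Big|\,B_1=v\Big]=\tfrac13(H_3)_{ijk}+\tfrac12\delta_{jk}v_i .$$

Conditional expectation contracts $L^q$, so

$$\rho=1+\tfrac\tau2\Sigma(b)\cdot H_2+\tau^{3/2}\big(\tfrac1{18}S(b)\cdot H_3+\tfrac14\Delta b\cdot v\big)+O_*(\tau^2\langle z\rangle).$$

Next, $\sigma=e^{-v\cdot\alpha-|\alpha|^2/2}\det(I+D\alpha)$. Thus $\sigma^{\pm1}=1+O_*(\tau)$ and $\sigma=1-v\cdot\alpha+\operatorname{div}\alpha+O_*(\tau^2)$. Taylor expansion of $\alpha$ gives

$$\sigma=1-\tau\Sigma(\xi)\cdot H_2-\tau^{3/2}\big(\tfrac16S(\xi)\cdot H_3+w'\cdot v\big)+O_*(\tau^2\langle z\rangle)$$

with $w'$ bounded. Subtracting proves (S1). ∎

For a polynomial $F$, we have

$$\mathbb EF(G)-\int F\,d\gamma=\int(F\circ\Theta)(\rho-\sigma)\,d\gamma,\qquad F\circ\Theta=F+O_*(\tau).$$

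So each moment of $G$ is Gaussian up to $O(\tau)$, and, locally uniformly in $z$,

$$\kappa_2(G)=I+\tau P+O(\tau^2),\qquad\kappa_3(G)=\tau^{3/2}Q+O(\tau^2).\tag{S2}$$

Since $|G|\le2|V|$ and $\rho$ is bounded in $L^2(\gamma)$, the probability of $|G|>\ell$ is smaller than every power of $\tau$.

**Lemma S2 (Upper Bound).** *We have $\mathrm{TC}(G)\le\frac{\tau^2}4|P|_\circ^2+C\tau^3\langle z\rangle^3$. If $P$ is diagonal, then $\mathrm{TC}(G)\le\frac{\tau^3}{12}|Q|_\circ^2+C\tau^{7/2}\langle z\rangle^3$.*

*Proof.* Write the explicit part of (S1) as $R+\sum_it_i(v_i)$, where $R$ collects the Hermite terms with mixed indices. Each $t_i$ has Gaussian mean zero, and

$$\tfrac12\|R\|_2^2=\tfrac{\tau^2}4|P|_\circ^2+\tfrac{\tau^3}{12}|Q|_\circ^2 .$$

Let $k$ be the product probability density, relative to $\gamma$, proportional to $\prod_i(1+\frac12\sin2t_i)$. It is bounded above and below, and $k\circ\Theta=1+\sum_it_i+O_*(\tau^2)$. The pullback of $k\gamma$ under $\Theta$ has density $\tilde\sigma=(k\circ\Theta)\sigma$. Hence

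$$1/\tilde\sigma=1+O_*(\tau),\qquad \rho-\tilde\sigma=R+O_*(\tau^2\langle z\rangle).$$

Total correlation is at most the divergence to any product law. Using $x\log x-x+1\le\frac12(x-1)^2+|x-1|^3$ for $x\geq0$, we obtain

$$\mathrm{TC}(G)\le\int\Big(\frac{(\rho-\tilde\sigma)^2}{2\tilde\sigma}+\frac{|\rho-\tilde\sigma|^3}{\tilde\sigma^2}\Big)d\gamma .$$

Now apply Hölder's inequality, with $R=O_*(\tau)$ in general and $R=O_*(\tau^{3/2})$ when $P$ is diagonal. ∎

**Lemma S3 (Lower Bound).** *Let $Y$ be centered with $|Y_i|\le L$, where $L\ge1$. Let $d\in\{2,3\}$ and $\kappa=\kappa_d(Y)$.*

*(a) $|\kappa|_\circ\le CL^d\sqrt{\mathrm{TC}(Y)}$.*

*(b) Suppose $L^d|\kappa|_\circ\le\eta\le1$, and the first four moments of each $Y_i$ are within $\eta$ of the standard Gaussian ones. Then $\mathrm{TC}(Y)\ge(1-C\eta)|\kappa|_\circ^2/(2\,d!)$.*

*Proof.* Let $\mathbb E_\otimes$ denote expectation under the product of the marginals. In a mixed index of length at most three, some coordinate appears exactly once. So mixed monomials and mixed Hermite polynomials have $\mathbb E_\otimes$-mean zero. Under the true law, their mean is the corresponding entry of $\kappa$. Pinsker's inequality gives (a).

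For (b), set $R=\frac1{d!}\sum_{I\text{ mixed}}\kappa_I(H_d)_I(Y)$. Then $\mathbb ER=|\kappa|_\circ^2/d!$, $\mathbb E_\otimes R=0$ and $|R|\le C\eta$. Each coordinate has degree at most two in $R$, so $\mathbb E_\otimes R^2\le(1+C\eta)|\kappa|_\circ^2/d!$. The Donsker–Varadhan inequality completes the proof:

$$\mathrm{TC}(Y)\ge\mathbb ER-\log\mathbb E_\otimes e^R\ge\mathbb ER-\tfrac12e^{C\eta}\,\mathbb E_\otimes R^2 .\qquad∎$$

### S1.2 Rigidity of Encoders with Small Loss

Write $h_\tau=f\circ(\mathrm{id}-\frac\tau2b^1)$. Then $f\in\mathcal H_{\Lambda'}$ for a fixed $\Lambda'$, and $Df-Dh_\tau\to0$ locally uniformly. We suppress the dependence of $f$ on $\tau$.

Let $E$ be the matrix with rows $e_i=\nabla f_i/|\nabla f_i|$, and let $c=EE^\top-I$. Both $\|E\|_{C^{r-1}}$ and $|E^{-1}|$ are uniformly bounded. Define

$$A_i=\frac{D^2f_i-D^2f_i[e_i,e_i]\,e_ie_i^\top}{|\nabla f_i|},\qquad T_{ijk}=A_i[e_j,e_k]+A_j[e_k,e_i]+A_k[e_i,e_j],$$

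$$\Gamma_{ijk}=e_j\cdot\partial_{e_k}e_i,\qquad\delta(m)=\sup_{|w|\le1}\big(|DE|+|D^2E|\big)(m+w).$$

The form $A_i$ is symmetric, $A_i[e_i,e_i]=0$, and $\partial_ve_i=(I-e_ie_i^\top)A_iv$. In particular $|A_i|\le C\delta\le C'$, and $T_{iii}=0$.

**Lemma S4.** *(a) For $|w|$ below a uniform constant, $f_i(m+w)=f_i(m+se_i(m))$, where*

$$s=e_i(m)\cdot w+\tfrac12A_i(m)[w,w]+O(\delta(m)|w|^3).$$

*(b) Write $\equiv$ for equality up to $O(|c|+|Dc|)$. For distinct $i,j,k$ and any $l$,*

$$\Gamma_{ijl}\equiv-\Gamma_{jil},\qquad\Gamma_{ijk}\equiv T_{ijk}\equiv0,\qquad T_{iij}\equiv\Gamma_{iji}.$$

*Consequently $|DE|\le C(|T|+|c|+|Dc|)$.*

*Proof.* (a) Put $e=e_i(m)$ and $w=s_1e+w'$ with $w'\perp e$. Let $p(t)=s(t)e+tw'$, where

$$s(1)=s_1,\qquad s'=-\frac{e_i(m+p)\cdot w'}{e_i(m+p)\cdot e}.$$

Then $f_i(m+p(t))$ is constant. Since $|s'|\le C|p||w|$, the solution exists on $[0,1]$ and $s(t)=s_1+O(|w|^2)$. Taylor's formula gives

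$$s'=-A_i[w',s_1e+tw']+O(\delta|w|^3).$$

Integrating and using $A_i[e,e]=0$ yields the stated value for $s(0)$.

(b) The first relation follows from $\Gamma_{ijl}+\Gamma_{jil}=\partial_{e_l}c_{ij}$. Also $\Gamma_{ijl}\equiv A_i[e_j,e_l]$ for $j\ne i$. On distinct indices, $\Gamma$ is thus, up to $\equiv$, antisymmetric in the first two and symmetric in the last two. This forces $\Gamma_{ijk}\equiv0$, as in Dupin's theorem on orthogonal coordinates, and hence $T_{ijk}\equiv0$. Next,

$$T_{iij}\equiv2\Gamma_{iji}+\Gamma_{jii}\equiv\Gamma_{iji}.$$

Finally, $\Gamma_{iil}=0$ and $\Gamma_{ijj}\equiv-\Gamma_{jij}$. All entries of $\Gamma$ are therefore controlled, and so is $DE$. ∎

We now relate this geometry to the loss. In environment $u$, apply Section S1.1 with $b=b^u$ and $\xi=-b^1/2$. Then $h_\tau(z_\tau)=f(m+\varepsilon G)$, where $m=(\mathrm{id}-\frac\tau2b^1)(\Phi_\tau)$. The map $z\mapsto m$ is a diffeomorphism tending to the identity in $C^1_{\rm loc}$. Writing $\mathrm{TC}^u(m)$ for the conditional total correlation, we get

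$$\mathcal L_\tau(h_\tau)=\sum_u\int\mathrm{TC}^u(m)\,\mu^u_\tau(m)\,dm,\qquad\mu^u_\tau\to\mu^u\text{ locally uniformly}.\tag{S3}$$

The function $s\mapsto f_i(m+\varepsilon se_i(m))$ is increasing on $[-2\ell,2\ell]$. Let $\chi_i$ be its inverse, extended by constants, and set $Y_i=\chi_i(f_i(m+\varepsilon G))$. Then $|Y_i|\le2\ell$, and $\mathrm{TC}(Y)\le\mathrm{TC}^u(m)$ by data processing.

Use Lemma S4(a) on the event $|G|\le\ell$ and the tail bound on its complement. This gives

$$Y_i=e_i\cdot G+\tfrac\varepsilon2A_i[G,G]+O_*(\tau\delta+\tau^2).$$

Expand the cumulants multilinearly. Under $\gamma$, a quadratic form is uncorrelated with a linear form, and the joint cumulant of $\frac12A_i[v,v]$, $e_j\cdot v$ and $e_k\cdot v$ is $A_i[e_j,e_k]$. Terms with two or more factors $A$ are $O(\tau\delta)$. Together with (S2) and the moment estimate preceding it, this yields, locally uniformly in $m$,

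$$\begin{aligned}\kappa_2(Y)_{ij}&=c_{ij}+\tau P^u[e_i,e_j]+O(\tau\delta+\tau^2)\qquad(i\ne j),\\ \kappa_3(Y)_{ijk}&=\varepsilon T_{ijk}+\tau^{3/2}Q^u[e_i,e_j,e_k]+O(\tau\delta+\tau^2).\end{aligned}\tag{S4}$$

Here $P^u=\Sigma(b^u-b^1)$ and $Q^u=S(b^u/3-b^1/2)$. They may be evaluated at $m$, because $m-z=O(\tau)$ locally. Note that $P^1=0$ and $Q^1=-S(b^1)/6$. The centered moments of each $Y_i$ are Gaussian up to $O(\varepsilon)$.

**Lemma S5 (Rigidity).** *Suppose $\mathcal L_\tau(h_\tau)=O(\tau^p)$ with $p\in\{2,3\}$. On every ball, $\|c\|_{C^1}=O(\tau^{0.8})$ and $\sup\delta=O(\tau^{0.4})$. In particular, $h_\tau$ has an aligned subsequence. If $p=3$, then also $\|c\|_{C^1}=o(\tau)$ and $\sup\delta=o(\varepsilon)$.*

*Proof.* Apply Lemma S3(a) to $Y-\mathbb EY$ in environment 1. By (S3), (S4) and positivity of $\mu^1$, on every ball

$$\|c\|_{L^2}\le C\big(\ell^3\tau^{p/2}+\tau\sup\delta\big),\qquad\|T\|_{L^2}\le C\big(\ell^3\tau^{(p-1)/2}+\varepsilon\sup\delta\big).\tag{S5}$$

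The Gagliardo–Nirenberg inequality on a ball (Nirenberg, 1959) states that

$$\|F\|_{C^1}\le C\|F\|_{L^2}^{1-\vartheta}\|F\|_{C^{r-2}}^{\vartheta},\qquad\vartheta=\frac{1+n/2}{r-2+n/2}\le\frac1{10}.$$

Hence $\|F\|_{C^1}\le C\|F\|_{L^2}^{0.9}$ for $F=c$ and for $F=DE$. Each estimate holds on every ball, so the unit enlargement in the definition of $\delta$ is harmless.

Insert $\delta\le C$ into (S5). This gives $\|c\|_{L^2}=O(\ell^3\tau)$ and $\|T\|_{L^2}=O(\ell^3\varepsilon)$. Interpolation gives $\|c\|_{C^1}=O(\tau^{0.8})$. Lemma S4(b) then gives $\|DE\|_{L^2}=O(\ell^3\varepsilon)$, and interpolation gives $\sup\delta=O(\tau^{0.4})$. Thus $DE\to0$ and $EE^\top\to I$ locally uniformly, so a subsequence of $E$ tends to a constant orthogonal matrix.

If $p=3$, repeat the argument with $\sup\delta=O(\tau^{0.4})$. Now $\|c\|_{L^2}=O(\tau^{1.4})$ and $\|T\|_{L^2}=O(\tau^{0.9})$. Hence $\|c\|_{C^1}=O(\tau^{1.26})$ and $\sup\delta=O(\tau^{0.81})$. ∎

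### S1.3 Proof for Theorem 1

Consider families $\omega_{ij}=-\omega_{ji}$ of functions of $(z_i,z_j)$. Let $T(\omega)$ be the symmetric tensor with $T(\omega)_{iij}=\partial_i\omega_{ij}$ for $i\ne j$, and with zero entries when the indices are all equal or all distinct. Counting permutations and rescaling $\omega$ turns (4) into

$$J=\inf_\omega\frac1{12}\int\big|T(\omega)-\tfrac16S(b)\big|_\circ^2\,\mu .\tag{S6}$$

The infimum is unchanged if we admit all $\omega_{ij}\in H^1_{\rm loc}(\mathbb R^2)$ with gradient in $L^2(\mu)$. To see this, first truncate the values of $\omega_{ij}$. Then multiply by cutoffs whose gradients tend uniformly to zero, and finally mollify. The gradients converge in $L^2(\mu)$ at each step, because $\mu$ is finite and has bounded marginal densities.

**Lower bound.** Lemma S5 gives the first claim of (a). For the second, take $U=I$ and pass to a subsequence that realizes the lower limit, which we may assume finite. By (S4) and Lemma S5, uniformly on each ball $\mathcal B$,

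$$\tau^{-3/2}\kappa_3(Y)=T/\tau-\tfrac16S(b)+o(1).$$

Since $\kappa_3(Y)=O(\varepsilon)$, Lemma S3(b) applies with $L=4\ell$ and $\eta=O(\ell^3\varepsilon)$. Therefore

$$\tau^{-3}\mathcal L_\tau(h_\tau)\ge\frac{1-o(1)}{12}\int_{\mathcal B}\big|T/\tau-\tfrac16S(b)+o(1)\big|_\circ^2\,\mu .\tag{S7}$$

So $T/\tau$ is bounded in $L^2_{\rm loc}$. By Lemmas S4(b) and S5, so is $DE/\tau$.

For $i\neq j$, subtract from $E_{ij}/\tau$ its mean over the unit ball. By Poincaré's inequality, a subsequence converges weakly in $H^1_{\rm loc}$ to some $\omega_{ij}$. Since $E\to I$ locally uniformly, $\Gamma_{ijl}/\tau$ converges weakly to $\partial_l\omega_{ij}$.

Divide the relations of Lemma S4(b) by $\tau$ and use $\|c\|_{C^1}=o(\tau)$. In the limit, $\omega_{ij}=-\omega_{ji}$, the function $\omega_{ij}$ depends only on $(z_i,z_j)$, and $T/\tau$ converges weakly to $T(\omega)$. Apply weak lower semicontinuity in (S7) and let $\mathcal B$ exhaust $\mathbb R^n$. The resulting integral is finite, so $\omega$ is admissible in (S6). This proves (a).

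**Upper bound.** Given an antisymmetric family $\omega_{ij}\in C_c^\infty(\mathbb R^2)$, set

$$\zeta_i=\sum_{j\ne i}\int_{-\infty}^{z_j}\omega_{ij}\,dz_j,\qquad\xi=-\tfrac12b+\zeta .$$

The field $\xi$ is tame, so $\mathrm{id}+\tau\xi\in\mathcal H_\Lambda$ for small $\tau$. Since $\partial_j\zeta_i=\omega_{ij}$ for $j\neq i$, the matrix $P=2\Sigma(\zeta)$ is diagonal. The mixed entries of $Q$ are those of $T(\omega)-\frac16S(b)$. Integrate Lemma S2 against $\mu$ and take the infimum over $\omega$. Doing this in each rotated frame gives

$$\limsup\tau^{-3}\inf\mathcal L_\tau\le\inf_U\mathcal J(U).$$

By (a), every optimal sequence has a subsequence aligned with some $U$, and any such $U$ satisfies $\mathcal J(U)\le\inf\mathcal J$. This proves (b), including attainment of the minimum. ∎

### S1.4 Proof for Theorem 2

Take $U=I$. The identity for a weighted variance gives

$$\mathcal V(I)=\frac14\int\min_X\sum_u\mu^u\,\big|X+\Sigma(b^u)\big|_\circ^2\,dz.\tag{S8}$$

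The pointwise minimum is over symmetric matrices. It is attained at the bounded field $X^*=-\sum_u\mu^u\Sigma(b^u)/\mu$.

(a) Lemma S2 with $\xi=0$ gives $\inf\mathcal L_\tau=O(\tau^2)$, and Lemma S5 gives aligned subsequences. Along a sequence aligned with $I$ and with loss $O(\tau^2)$, Lemma S5 lets us apply Lemma S3(b) with $d=2$ and $\eta=o(1)$. By (S4), on every ball,

$$\tau^{-2}\mathcal L_\tau(h_\tau)\ge\frac{1-o(1)}4\int_{\mathcal B}\sum_u\mu^u\,\big|c/\tau-\Sigma(b^1)+\Sigma(b^u)+o(1)\big|_\circ^2 .\tag{S9}$$

The matrix $c/\tau-\Sigma(b^1)$ does not depend on $u$. Minimize over it pointwise, let $\tau\to0$, and enlarge $\mathcal B$. This gives the lower bound (S8).

(b) For every tame $\xi$, Lemma S2 gives

$$\limsup\tau^{-2}\mathcal L_\tau(\mathrm{id}+\tau\xi)\le\frac14\sum_u\int\big|2\Sigma(\xi)+\Sigma(b^u)\big|_\circ^2\,\mu^u .$$

Rotate so that $I$ minimizes $\mathcal V$. It suffices to approximate the mixed entries of $X^*$ in $L^2(\mu)$ by those of $2\Sigma(\xi)$.

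- If $\mu^u=w_u\mu$ with constant $w_u$, take $\xi=-\frac12\sum_uw_ub^u$.
- If $\mathcal V(I)=0$, take $\xi=-\frac12b^1$. Every $P^u$ is then diagonal, and Lemma S2 gives loss $O(\tau^3)$.
- If $n\le3$, approximate $X^*$ by a symmetric $X\in C_c^\infty$, and let $I_k$ denote integration in $z_k$ from $-\infty$. For $n=2$, take $\xi=(I_2X_{12},0)$. For $n=3$, take
$$\xi_i=\tfrac12\big(I_jX_{ij}+I_kX_{ik}-\partial_iI_jI_kX_{jk}\big),\qquad\{i,j,k\}=\{1,2,3\}.$$
In both cases $\xi$ is tame and $\partial_j\xi_i+\partial_i\xi_j=X_{ij}$ for $i\ne j$.

Together with (a), this proves (b). ∎

These bounds also prove (3). The upper bound is Lemma S2 with $\xi=0$. The lower bound is (S9) with $K=1$, because $h_\tau=\mathrm{id}$ gives $c_{ij}=\tau\Sigma(b)_{ij}+O(\tau^2)$ locally, for $i\ne j$.

### S1.5 Proof for Proposition 1

Write $b_{i,jk}=\partial_j\partial_kb_i$, and similarly for other derivatives. Since $S_{iij}=2b_{i,ij}+b_{j,ii}$,

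$$\partial_jS_{iij}+\partial_iS_{ijj}=6\,\partial_i\partial_j\Sigma_{ij}.\tag{S10}$$

Suppose $J=0$. Then $S_{ijk}=0$ for distinct indices, and $(S_{iij},-S_{ijj})$ is an $L^2_{\rm loc}$ limit of gradients of functions of $(z_i,z_j)$. Hence (S10) vanishes, which is the second condition in (5). Also $\partial_kS_{iij}=0$ for distinct $i,j,k$. For such indices,

$$3b_{k,ijk}=\partial_jS_{kki}+\partial_iS_{kkj}-\partial_kS_{ijk}=0,\qquad b_{i,jkk}=\partial_jS_{kki}-2b_{k,ijk}=0 .$$

For four distinct indices, the identities $\partial_lS_{ijk}=0$ say that any three of $b_{i,jkl}$, $b_{j,ikl}$, $b_{k,ijl}$, $b_{l,ijk}$ sum to zero. So all four vanish. Thus $b_{i,jk}$ is constant, and it is zero because $b_{i,j}$ is bounded.

Conversely, (5) gives $S_{ijk}=0$ and $\partial_kS_{iij}=0$ for distinct indices. By (S10), $(S_{iij},-S_{ijj})$ is a bounded curl-free field on the $(z_i,z_j)$-plane. Its potential has gradient in $L^2(\mu)$, so $J=0$ by the remark after (S6). ∎

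### S1.6 Proofs for the Corollaries

**Corollary 1.** Write $b=\sum_j\Psi_j(z_j)$, where $\Psi_j=(\psi_{ij})_i$. In the coordinates $Uz$, each expression in (5) is a sum over $j$ of functions of the separate variables $z_j$. If the sum vanishes, each summand is constant. Each summand is also a second or third derivative of a tame function of one variable. That function is then a polynomial with bounded derivative, hence affine.

Therefore $\mathcal J(U)=0$ exactly when, for every column $j$ and distinct rows $a,a',a''$,

$$U_{a'j}U_{a''j}(U\Psi_j'')_a=0,\qquad U_{aj}U_{a'j}\big[U_{a'j}(U\Psi_j'')_a+U_{aj}(U\Psi_j'')_{a'}\big]=0 .\tag{S11}$$

The first condition is vacuous when $n=2$. Signed permutations satisfy (S11), so $\min\mathcal J=0$.

Suppose $U$ maps the coordinate plane $\{j,l\}$ onto a coordinate plane without being a signed permutation there. Up to the sign of a row, its block is

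$$\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad\sin2\theta\ne0 .$$

For columns $j$ and $l$, the first condition in (S11) says that $\Psi_j''$ and $\Psi_l''$ lie in the plane $\{j,l\}$. The second says that

$$\psi_{jj}''=\lambda\psi_{lj}'',\qquad \psi_{ll}''=-\lambda\psi_{jl}'',\qquad \lambda=\cot2\theta .$$

These are the conditions defining an exceptional pair. In particular, every exceptional pair yields a planar rotation that minimizes $\mathcal J$ and is not a signed permutation.

Now assume that no pair is exceptional. Then at most one $\Psi_j$ is affine. Suppose $U$ satisfies (S11) and is not a signed permutation. If $\Psi_j$ is not affine, column $j$ has at most two nonzero entries, since three would force $U\Psi_j''=0$. At least two columns of $U$ are not signed basis vectors. So some non-affine column $j$ has support exactly $\{a,a'\}$.

If another non-affine column $l$ meets these rows, orthogonality forces its support to be $\{a,a'\}$ too. Otherwise these two rows vanish outside column $j$ and the single affine column, which we call $l$. In both cases $U$ maps the plane $\{j,l\}$ onto the plane $\{a,a'\}$. The pair is then exceptional, a contradiction. Recovery follows from Theorem 1. ∎

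**Corollary 2.** We have $\mathcal V(U)=0$ exactly when the rows of $U$ are common eigenvectors of all the matrices $\Sigma(b^u-b^1)(z)$. In each case such a basis exists, so Theorem 2(b) applies.

In (a) these matrices are diagonal, and any two diagonal entries differ for some $u$ and $z$. Their only common eigenvectors lie on the coordinate axes.

In (b) they are multiples of $\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$, not all zero. This matrix has simple eigenvalues $\pm1$, with eigenvectors $\mathbf e_1\pm\mathbf e_2$.

In (c) the only matrix to diagonalize is $\frac12(B+B^\top)$. ∎

**Corollary 3.** For a fixed $U$, construct the encoders of Section S1.3 separately in each environment. Their Jacobians differ by $O(\tau)$, so they satisfy (7) for small $\tau$. This gives the upper bound $\sum_u\mathcal J^u(U)$.

Each environment's loss is then $O(\tau^3)$ along an optimal sequence. By Theorem 1(a), a subsequence of $h^1_\tau$ aligns with some $U$. By (7), every $h^u_\tau$ aligns with the same $U$. Summing the lower bounds of Theorem 1(a) proves the first two claims.

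For additive drifts, all the nonnegative functionals $\mathcal J^u$ vanish on signed permutations. By Corollary 1, the functional of a drift with no exceptional pair vanishes nowhere else. ∎
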